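# Approximating the Shapley Value of Games with Bounded Supermodular Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Igarashi, Izsak and Elkind showed that the Shapley value of a player who depends on $d$ known players can be computed with $O(2^d)$ value queries. We extend their theorem from the dependency degree to the supermodular degree, which can be arbitrarily smaller. For a monotone $n$-player game whose supermodular dependency graph is given and has maximum degree $p$, our randomized algorithm approximates a player's Shapley value within a factor $1\pm\varepsilon$ using $\gamma^{p+o(p)}\,\mathrm{poly}(\log n,1/\varepsilon)$ queries. Here $\gamma\approx 2.11$ is an explicit constant. For non-monotone games the algorithm has an additive guarantee, and when it is given the full dependency set it recovers the exact $O(2^d)$ result. We prove that the base $\gamma$ is optimal: a factor-2 approximation needs $\Omega(\gamma^p/p^2)$ queries, even for monotone games with $O(p^3)$ players and a known graph. Finally, we show that approximation, randomization and knowledge of the graph are all necessary in the value-query model.

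## 1 Introduction

A cooperative game $(N,v)$ specifies the value $v(S)$ that each group $S$ of players can create. The Shapley value divides $v(N)$ by paying each player her expected marginal contribution when the players arrive in random order. Its definition involves exponentially many coalitions, so it is natural to ask which features of a game make it easy to compute.

Igarashi, Izsak and Elkind (2018) studied this question using two parameters of Feige and Izsak (2013). The *dependency degree* $d$ bounds the number of players who can change a given player's marginal contribution. The *supermodular degree* $p\le d$ counts only those who can increase it. They proved that computing the Shapley value is fixed-parameter tractable (FPT) with respect to $d$ in every game (their Theorem 8). Their FPT results for $p$ concern simple games and other solution concepts.

Small dependency degree is a demanding assumption, because players who can replace each other also depend on each other. Every submodular game has $p=0$, while its dependency degree can be $n-1$. In this work, we determine the exponential cost of replacing $d$ by $p$ in the theorem on the Shapley value.

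**Our contribution.** Our algorithm (Theorem 1) receives a player $i$ and a set $P$ of $p$ players that includes everyone who can increase $i$'s marginal contribution. It makes $\gamma^{p+o(p)}\mathrm{poly}(\log n,1/\varepsilon)$ value queries, where

$$\ln\gamma=\max_{0<\alpha\le1}\Big(H(\alpha)+\alpha\, e^{-1-H(\alpha)/\alpha}\Big)$$

and $H(\alpha)=-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha)$. Taking $\alpha=1/2$ shows that $\gamma>2$; numerically, $\gamma\approx2.11$.

With probability at least $3/4$, the error is at most $\varepsilon\Delta_i(P)$, where $\Delta_i(P)$ measures how far $i$'s marginal contribution is from depending on $P$ alone. This guarantee holds for all games, and it has two consequences.

- If $P$ contains everyone on whom $i$ depends, the algorithm is exact and stops after $O(2^p)$ queries. Thus the theorem of Igarashi, Izsak and Elkind is a special case.
- In a monotone game, the relative error is at most $\varepsilon$. This gives an FPT randomized approximation scheme with respect to the supermodular degree, provided that the supermodular dependency graph is known.

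We then prove that no algorithm achieves a base smaller than $\gamma$, even for monotone games and a factor-2 approximation (Theorem 2). In particular, the bound $2^d$ cannot be turned into $2^p\,\mathrm{poly}(n)$. Theorem 3 shows that the scheme cannot be made exact or deterministic, cannot dispense with the graph, and has no analogue for the Banzhaf value.

| Games | Given | Guarantee | Queries for one player |
|---|---|---|---|
| All | dependency set | exact | $O(2^d)$ (Igarashi et al.) |
| All | the set $P$ | error $\varepsilon\Delta_i(P)$ | $\gamma^{p+o(p)}\mathrm{poly}(\log n,1/\varepsilon)$ (Th. 1) |
| Monotone | supermodular graph | factor $1\pm\varepsilon$ | $\gamma^{p+o(p)}\mathrm{poly}(\log n,1/\varepsilon)$ (Th. 1) |
| Monotone | supermodular graph | factor 2 | $\Omega(\gamma^p/p^2)$ (Th. 2) |
| Monotone | only the bound $p$ | factor 2 | at least $\frac12\binom{n-1}{p}$ (Th. 3) |
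| Monotone, $p=0$ | supermodular graph | exact | $2^{\Omega(n)}$ (Th. 3) |

*Table 1: Query complexity of the Shapley value. All rows but the first refer to randomized algorithms.*

**Related work.** Exact algorithms for the Shapley value are known for several representations, such as marginal contribution nets (Ieong and Shoham 2005). Uribarri and Matakos (2026) study how many queries exact computation needs when the order of interactions is bounded. A bound on $p$ does not limit this order.

The closest approximation result is due to Liben-Nowell et al. (2012). They give a fully polynomial randomized approximation scheme for monotone convex games and show that no deterministic algorithm can match it. Relative-error schemes are also known for fixed conjunctive queries (Livshits et al. 2019) and spanning tree saving games (Jimbo and Matsui 2026). These schemes use Monte Carlo sampling in settings where nonzero Shapley values are not too small. In our setting that approach needs $n^{\Theta(p+1)}$ samples (see Example 1). We are not aware of an earlier FPT scheme with respect to $p$.

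Our estimator builds on multilevel splitting (Kahn and Harris 1951; see also Aldous and Vazirani 1994). It corrects its bias by counting trials until a success, as do Karp, Luby and Madras (1989). The analysis conditions on one path of a random tree, as in Lyons, Pemantle and Peres (1995). It also combines Finner's (1992) inequality with a rotation argument in the spirit of the cycle lemma (Dvoretzky and Motzkin 1947).

## 2 Preliminaries

A *game* consists of a set $N$ of $n\ge2$ players and a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. For $i\notin S$ we write $v(i|S)=v(S\cup\{i\})-v(S)$. The game is *monotone* if all these marginal contributions are non-negative. We write $[m]=\{1,\dots,m\}$.

The *dependency set* $D(i)$ consists of the players $j\ne i$ such that $v(i|S\cup\{j\})\ne v(i|S)$ for some $S\subseteq N\setminus\{i,j\}$. The *supermodular dependency set* $D^+(i)$ is defined in the same way with $>$ in place of $\ne$. Both relations are symmetric. The *supermodular dependency graph* joins each $i$ to the players in $D^+(i)$, and its maximum degree is the *supermodular degree*.

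Fix a player $i$, and let $\mathbf S$ be the set of her predecessors in a uniformly random ordering of $N$. Her *Shapley value* is $\phi_i=\mathbb E\,v(i|\mathbf S)$. Her *Banzhaf value* is the average of $v(i|S)$ over all $S\subseteq N\setminus\{i\}$.

One can generate $\mathbf S$ by drawing $t$ uniformly from $[0,1]$ and including every other player independently with probability $t$ (Owen 1972). The size of $\mathbf S$ is uniform on $\{0,\dots,n-1\}$, and $\mathbf S$ has the same distribution as its complement in $N\setminus\{i\}$. For $A\subseteq Q\subseteq N\setminus\{i\}$,

$$\Pr[\mathbf S\cap Q=A]=\frac{|A|!\,(|Q|-|A|)!}{(|Q|+1)!}.\tag{1}$$

To work with $\gamma$, put $\psi(\xi,k)=\xi+ke^{-1-\xi/k}$ for $\xi\ge0$ and $k>0$, and $\psi(\xi,0)=\xi$. This function is continuous and homogeneous of degree one. Its partial derivatives are $1-e^{-1-\xi/k}$ and $(1+\xi/k)e^{-1-\xi/k}$, and both lie in $[0,1]$. By definition, $\ln\gamma=\max_{\alpha\in[0,1]}\psi(H(\alpha),\alpha)$. We also use the standard bounds

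$$pH(a/p)-\ln(p+1)\le\ln\binom pa\le pH(a/p).\tag{2}$$

**Computational setting.** Algorithms access $v$ through value queries, and query bounds are worst-case. Arithmetic operations, comparisons and biased coin flips have unit cost. Our algorithms run in time at most $\mathrm{poly}(n)$ times their query bounds. A *factor-2 approximation* of $x\ge0$ is a number in $[x/2,2x]$. The accuracy and confidence parameters $\varepsilon,\zeta,\delta$ lie in $(0,1/2]$.

## 3 Supermodular Dependence and Down-Closed Families

Throughout Sections 3 and 4, we fix a player $i$ and a set $P$ with $D^+(i)\subseteq P\subseteq N\setminus\{i\}$. We put

$$p=|P|,\qquad R=N\setminus(P\cup\{i\}),\qquad m=\lceil\sqrt{p+2}\,\rceil .$$

Note that $m^{O(m)}=2^{o(p)}$. We write $R_t$ for a random subset of $R$ that contains each player independently with probability $t$.

The following example shows why sampling orderings is not enough.

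**Example 1.** Let a coalition have value 1 if it contains $P\cup\{i\}$ or meets $R$, and value 0 otherwise. This game has supermodular degree $p$. We have $v(i|S)=1$ only for $S=P$, so $i$ depends on all other players and $\phi_i=1/\big(n\binom{n-1}{p}\big)$. On average, $n\binom{n-1}p$ orderings are needed to see one nonzero marginal contribution.

The structure we exploit is that $T\mapsto v(i|A\cup T)$ is non-increasing on $2^R$ for every $A\subseteq P$. This follows from $R\cap D^+(i)=\emptyset$. Hence the sets $T$ on which this function reaches a given level form a *down-closed* family, that is, a family closed under taking subsets. In this section we show how to estimate the probability that $R_t$ belongs to such a family.

### 3.1 Splitting with Rotations

We will build $R_t$ as a union of $m$ independent blocks, trying several continuations of each partial union that is still in the family. Some partial unions have too many successful continuations to explore. However, a union does not depend on the order of its blocks. Our first lemma will show that some rotation of the blocks almost always avoids these expensive prefixes.

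We use the following form of Finner's (1992) inequality. Let $X_1,\dots,X_m$ be independent, and let the event $E_l$ be determined by $(X_j)_{j\in I_l}$. If every index belongs to at most $w$ of the sets $I_l$, then $\Pr[\bigcap_lE_l]\le\prod_l\Pr[E_l]^{1/w}$.

**Lemma 1.** *Let $X_1,\dots,X_m$ be independent and identically distributed, with indices read modulo $m$. Let $b\ge1$ and $0\le\beta\le1$. For $j\in[m]$, let $B_j$ be a set of $j$-tuples with $\Pr[(X_1,\dots,X_j)\in B_j]\le\beta b^{-j}$. Then*

$$\Pr\big[\text{for every } r \text{ there is } j\in[m]\text{ with }(X_{r+1},\dots,X_{r+j})\in B_j\big]\le m^m\beta\, b^{-m}.$$

*Proof.* There are $m^m$ ways to choose a length $j(r)\in[m]$ for every residue $r$. Fix one of them. The map $r\mapsto r+j(r)$ on residues has a cycle $r_1,\dots,r_\nu$. Then $\sum_l j(r_l)=wm$ for an integer $w$ with $1\le w\le\nu$.

The intervals $\{r_l+1,\dots,r_l+j(r_l)\}$ follow one another around the circle, so they cover every index exactly $w$ times. By Finner's inequality, the probability that all $\nu$ corresponding tuples lie in their sets $B_{j(r_l)}$ is at most

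$$\prod_{l=1}^{\nu}\big(\beta b^{-j(r_l)}\big)^{1/w}=\beta^{\nu/w}b^{-m}\le\beta b^{-m}.$$

A union bound over the choices of lengths completes the proof. ∎

Now consider $K$ down-closed families $\mathcal D_A\subseteq2^R$, indexed by $A$ and accessible through membership tests. Given $q\in(0,1]$, let $X_1,\dots,X_m$ be independent copies of $R_q$, and put

$$\Pi_j=\sum_A\Pr[X_1\cup\dots\cup X_j\in\mathcal D_A]\qquad(0\le j\le m).$$

**Lemma 2.** *Suppose we are given an integer $b\ge1$ and numbers $\sigma,C$ with*

$$\sigma\ge\max\{\Pi_m,b^{-m}\},\qquad C\ge\max\Big\{K,\sum_{j=0}^mb^j\Pi_j\Big\}.$$

*Then $\Pi_m$ can be estimated within $\zeta\sigma$, with probability at least $1-\delta$, using $bC\,m^{O(m)}\zeta^{-O(1)}\log(1/\delta)$ membership tests.*

*Proof.* Set $\theta=8m^m/\zeta$, $L=4m\theta$ and $h=\lceil2m\ln(4/\zeta)\rceil$.

*The forest.* For each $A$, take a complete $b$-ary tree of depth $m$, and label all edges with independent copies of $R_q$. A node of tree $A$ that is reached along labels $X_1,\dots,X_j$ has *type* $(A,X_1,\dots,X_j)$. The node and its type are *alive* if $X_1\cup\dots\cup X_j\in\mathcal D_A$. Since $\mathcal D_A$ is down-closed, all ancestors of an alive node are alive.

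Give each alive node weight $1/C$, and give each alive leaf an additional weight $1/(b^m\sigma)$. All other nodes have weight 0. The expected total weight is at most 2.

Call the forest *light* if its total weight is at most $L$. To explore it, we test the roots and then the children of alive nodes, drawing labels only when needed. We stop as soon as the weight found exceeds $L$. With at most $K+bLC\le2bLC$ tests, this decides whether the forest is light and, if it is, lists its alive leaves.

To *plant* a leaf type $z=(A,X_1,\dots,X_m)$, fix these labels on the leftmost path of tree $A$ and draw all other labels at random. Let $\pi(z)$ be the probability that the resulting forest is light. By symmetry, any other root-to-leaf path of tree $A$ gives the same probability. Let $\bar\pi(z)$ be the average of $\pi$ over the $m$ cyclic rotations of $(X_1,\dots,X_m)$, with $A$ unchanged.

*The estimator.* Explore a random forest. If it is not light or has no alive leaf, set $W=0$. Otherwise, let $Z$ be the number of alive leaves, and let $z$ be the type of a uniformly chosen one.

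Now perform independent trials, each of which plants a uniformly random rotation of $z$ in a fresh forest. Stop at the first light forest or after $h$ trials. Let $Y$ be the number of trials, and set $W=ZY/b^m$.

*Its expectation.* Given $z$, the mean of $Y$ is $y(z)=\sum_{l=0}^{h-1}(1-\bar\pi(z))^l$. Write $z_A=(A,X_1,\dots,X_m)$ for a type with random labels. Summing over the $b^m$ leaves of each tree gives

$$\mathbb EW=\sum_A\mathbb E\big[\mathbf 1\{z_A\text{ alive}\}\,\pi(z_A)\,y(z_A)\big].$$

Being alive, the function $y$ and the distribution of $z_A$ are all invariant under rotation. We may therefore replace $\pi$ by $\bar\pi$, which gives

$$\mathbb EW=\sum_A\mathbb E\Big[\mathbf 1\{z_A\text{ alive}\}\big(1-(1-\bar\pi(z_A))^h\big)\Big]\le\Pi_m.\tag{3}$$

*Its bias.* Let $\omega(A,X_1,\dots,X_j)$ be the expected weight of the subtree rooted at a node of this type, including the node itself. Then $\sum_A\omega(A)\le2$. Call a leaf type *good* if $\omega(A,X_1,\dots,X_j)\le\theta$ for every $j\in[m]$.

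Suppose we plant a good type $z$. The planted node at depth $j$, together with the subtrees of its unplanted children, has expected weight at most $\omega(A,X_1,\dots,X_j)$. The part with $j=0$ and all other trees together contribute at most 2. So the expected total weight is at most $2+m\theta\le L/2$, and Markov's inequality gives $\pi(z)\ge1/2$. Consequently, every type $z$ that has a good rotation satisfies $\bar\pi(z)\ge1/(2m)$, and hence $(1-\bar\pi(z))^h\le\zeta/4$.

The $b^j$ subtrees at depth $j$ of tree $A$ are disjoint, so $b^j\,\mathbb E\,\omega(A,X_1,\dots,X_j)\le\omega(A)$. Thus

$$\Pr[\omega(A,X_1,\dots,X_j)>\theta]\le\frac{\omega(A)}{\theta}\,b^{-j}.$$

Applying Lemma 1 with $\beta=\omega(A)/\theta$ for each $A$, we obtain

$$\sum_A\Pr[z_A\text{ has no good rotation}]\le\frac{2m^mb^{-m}}{\theta}\le\frac{\zeta\sigma}4 .$$

Together with (3), this yields $0\le\Pi_m-\mathbb EW\le\zeta\sigma/4+\zeta\Pi_m/4\le\zeta\sigma/2$.

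*Its variance.* A light forest has $Z\le Lb^m\sigma$. Hence $0\le W\le Lh\sigma$, and $\mathbb EW^2\le Lh\sigma^2$. By Chebyshev's inequality, the average of $\lceil16Lh/\zeta^2\rceil$ copies of $W$ is within $\zeta\sigma/2$ of $\mathbb EW$ with probability at least $3/4$. We return the median of $O(\log(1/\delta))$ such averages.

Each copy explores at most $h+1$ forests. The total number of tests is therefore $O(bCL^2h^2\zeta^{-2}\log(1/\delta))$. ∎

### 3.2 The Size of the Forest

From now on, the index $A$ ranges over the subsets of $P$ of a fixed size $a$. Put

$$K=\binom pa,\qquad k=a+1,\qquad\Gamma=e^{\psi(\ln K,k)}=K\exp\Big(\frac keK^{-1/k}\Big).$$

The next inequality bounds the widest level of the forest. It is the source of the constant $\gamma$.

**Lemma 3.** *For all $u\ge0$ and $x\in(0,1]$, we have $e^{ux}\min\{K,e^{-u}x^{-k}\}\le\Gamma\le e\gamma^p$.*

*Proof.* Let $x_0=K^{-1/k}e^{-u/k}\le1$ be the point where the two terms of the minimum agree. Since $ue^{-u/k}\le k/e$, we have $Ke^{ux_0}\le\Gamma$. This proves the first inequality for $x\le x_0$.

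On $[x_0,1]$, the logarithm of the left-hand side is the convex function $ux-u-k\ln x$. It is at most $\ln\Gamma$ at $x_0$ and equals $0$ at $1$, so it is at most $\ln\Gamma$ throughout.

The second inequality is immediate for $p=0$. For $p\ge1$, inequality (2) and the properties of $\psi$ give

$$\ln\Gamma\le\psi(pH(a/p),a)+1=p\,\psi(H(a/p),a/p)+1\le p\ln\gamma+1.\qquad∎$$

Define $\Pi(t)=\sum_A\Pr[R_t\in\mathcal D_A]$. This function is non-increasing in $t$.

**Lemma 4.** *Suppose we are given $q\in(0,1]$ and $\sigma>0$. Let $t=1-(1-q)^m$, and assume that $\Pi(xt)\le\sigma x^{-k}$ for all $x\in(0,1]$. Then $\Pi(t)$ can be estimated within $\zeta\sigma$, with probability at least $1-\delta$, using $\gamma^pm^{O(m)}\zeta^{-O(1)}\log(1/\delta)$ membership tests.*

*Proof.* The union of two independent copies of $R_{t/2}$ has density at most $t$. As in Bollobás and Thomason (1987), this implies $\Pr[R_t\in\mathcal D_A]\le\Pr[R_{t/2}\in\mathcal D_A]^2$. Hence $\Pi(t)\le\Pi(t/2)^2\le4^k\sigma^2$. If $\sigma\le\zeta4^{-k}$, we can return 0.

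Otherwise, set $b=\lceil\sigma^{-1/m}\rceil$. Since $k\le m^2$, we have $b\le2\cdot4^m/\zeta$. Also $b^{-m}\le\sigma$ and $\Pi_m=\Pi(t)\le\sigma$.

We claim that $b^j\Pi_j\le2^m\Gamma$ for all $j$. If $j=0$ or $b=1$, this follows from $\Pi_j\le K\le\Gamma$. In the remaining case, put $u=\ln(1/\sigma)>0$ and $x=j/m$, so that $b^j\le2^me^{ux}$. By concavity in $j$, we have $1-(1-q)^j\ge xt$. Therefore $\Pi_j\le\Pi(xt)\le\min\{K,e^{-u}x^{-k}\}$, and Lemma 3 proves the claim.

It remains to apply Lemma 2 with $C=\lceil(m+1)2^m\Gamma\rceil$. ∎

## 4 Complexity of the Shapley Value

We first estimate the integrals that make up a Shapley value. The key observation is that any upper bound on such an integral supplies the hypothesis of Lemma 4.

**Lemma 5.** *For each $A\subseteq P$ of size $a$, let $g_A:2^R\to\mathbb R_{\ge0}$ be non-increasing, and let*

$$J=\sum_{A}\int_0^1t^a(1-t)^{p-a}\,\mathbb E\,g_A(R_t)\,dt .$$

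*Then $J$ can be estimated within $\varepsilon J$, with probability at least $1-\delta$, using $\gamma^pm^{O(m)}\mathrm{poly}(\log n,1/\varepsilon)\log(1/\delta)$ evaluations of these functions. If all $g_A$ vanish, the algorithm returns 0 after $K$ evaluations.*

*Proof.* Compute $M=\max_Ag_A(\emptyset)$, and return 0 if $M=0$. Otherwise, define

$$F(t)=\int_0^ty^a(1-y)^{p-a}\,dy,\qquad\Pi^\lambda(t)=\sum_A\Pr[g_A(R_t)\ge\lambda].$$

A change of variables shows that $F(xt)\ge x^kF(t)$ for $x\in[0,1]$. Moreover $KF(t)\le t$, because $KF'(t)$ is a binomial probability. In particular, $J\le M$. Keeping only the outcome $R_t=\emptyset$ for a maximizing $A$ gives

$$J\ge\frac{M}{n\binom{n-1}a}\ge Mn^{-k}.\tag{4}$$

We can write $J=\int_0^M\int_0^1\Pi^\lambda(t)\,dF(t)\,d\lambda$. The integrand is non-increasing in both variables, so

$$\lambda F(t)\,\Pi^\lambda(t)\le J.\tag{5}$$

*Discretization.* Let $\eta=\varepsilon/50$. For integers $r,s\ge0$, put

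$$\lambda_r=M(1-\eta)^r,\quad q_s=(1-\eta/k)^s,\quad t_s=1-(1-q_s)^m,\quad w_s=F(t_s).$$

Concavity of $q\mapsto1-(1-q)^m$ gives $t_{s+1}\ge(1-\eta/k)t_s$, and hence $w_{s+1}\ge(1-\eta)w_s$. Consider the sum

$$\Sigma_\infty=\sum_{r,s\ge0}(\lambda_r-\lambda_{r+1})(w_s-w_{s+1})\,\Pi^{\lambda_r}(t_s).$$

Define $f(\lambda,F(t))=\Pi^\lambda(t)$ on $(0,M]\times(0,F(1)]$, and set $f=0$ on the rest of the positive quadrant. Then $f$ is non-increasing and has integral $J$. On the cell $(\lambda_{r+1},\lambda_r]\times(w_{s+1},w_s]$ we have

$$f\Big(\frac{\lambda}{1-\eta},\frac{w}{1-\eta}\Big)\le f(\lambda_r,w_s)\le f(\lambda,w).$$

Integrating over all cells gives $(1-\eta)^2J\le\Sigma_\infty\le J$.

Let $\tau=\eta n^{-k}$. The terms with $\lambda_r\le\tau M$ sum to at most $\tau MKF(1)$, and those with $t_s\le\tau$ sum to at most $MKF(\tau)$. By (4), each of these bounds is at most $\eta J$. Deleting both groups leaves a sum $\Sigma$ with

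$$(1-4\eta)J\le\Sigma\le J.$$

Since $t_s\le mq_s$, this sum has $G=O(k\eta^{-2}\log^2(m/\tau))$ terms.

*Estimation from an upper bound.* Suppose we know a number $U\ge J$. For the term $(r,s)$, put $\sigma=U/(\lambda_rw_s)$. By (5), for every $x\in(0,1]$,

$$\Pi^{\lambda_r}(xt_s)\le\frac{U}{\lambda_rF(xt_s)}\le\sigma x^{-k}.$$

So Lemma 4 applies to the families $\{T:g_A(T)\ge\lambda_r\}$, with $q=q_s$ and $\zeta=\eta/G$. It estimates the term within $\lambda_rw_s\zeta\sigma=\eta U/G$. Adding the estimates gives a number $\hat J$ with

$$|\hat J-J|\le5\eta U=\varepsilon U/10 .$$

*Finding the scale.* Start with $U=M$. If $\hat J\ge U/4$, return $\hat J$. In this case $J\ge U/10$, so the error is at most $\varepsilon J$. Otherwise $J\le U/2$, and we repeat with $U/2$ in place of $U$.

By (4), at most $\lceil k\log_2n\rceil+1$ rounds are needed when all estimates are accurate. We stop after that many rounds in any case. We divide the failure probability $\delta$ equally among the at most $\mathrm{poly}(p,\log n,1/\varepsilon)$ calls to Lemma 4, which gives the stated bound. ∎

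The error of our algorithm is measured against the part of $i$'s marginal contribution that $P$ does not explain.

**Definition 1.** The *residual dependence* of $i$ outside $P$ is

$$\Delta_i(P)=\min_{c:2^P\to\mathbb R}\mathbb E\,\big|v(i|\mathbf S)-c(\mathbf S\cap P)\big| .$$

If $D(i)\subseteq P$, then $v(i|S)=v(i|S\cap P)$ for all $S$, so $\Delta_i(P)=0$. Taking $c=0$ shows that $\Delta_i(P)\le\mathbb E|v(i|\mathbf S)|$ in every game. In particular, $\Delta_i(P)\le\phi_i$ in monotone games.

We can now prove our main result.

**Theorem 1.** *There is a randomized algorithm that, given oracle access to a game $(N,v)$, a player $i$, a set $P$ of size $p$ with $D^+(i)\subseteq P\subseteq N\setminus\{i\}$, and $\varepsilon$, returns $\hat\phi_i$ such that*

$$\Pr\big[\,|\hat\phi_i-\phi_i|\le\varepsilon\Delta_i(P)\,\big]\ge3/4 .$$

*It makes $\gamma^p\,2^{O(\sqrt p\log(p+2))}\,\mathrm{poly}(\log n,1/\varepsilon)$ queries. If $D(i)\subseteq P$, it makes $O(2^p)$ queries and always returns $\phi_i$.*

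*Proof.* For each $A\subseteq P$, draw $S_A$ from the distribution of $\mathbf S$ conditioned on $\mathbf S\cap P=A$. To do so, draw a random ordering of $N$, and add to $A$ the players of $R$ who precede the $(|A|+1)$-st member of $P\cup\{i\}$. This is correct because the internal order of $P\cup\{i\}$ is independent of the positions of the players in $R$.

Set $c(A)=v(i|S_A)$ and $\rho(S)=v(i|S)-c(S\cap P)$. Let $c^*$ attain the minimum in Definition 1. Averaged over the sets $S_A$, the quantity $\mathbb E_{\mathbf S}|c(\mathbf S\cap P)-c^*(\mathbf S\cap P)|$ equals $\Delta_i(P)$. By the triangle inequality, $\mathbb E_{\mathbf S}|\rho(\mathbf S)|$ has mean at most $2\Delta_i(P)$. Hence, with probability at least $7/8$,

$$\mathbb E_{\mathbf S}|\rho(\mathbf S)|\le16\Delta_i(P).\tag{6}$$

Now fix $c$, and write $\rho^\pm=\max\{\pm\rho,0\}$. By (1),

$$\phi_i=\sum_{A\subseteq P}\frac{|A|!\,(p-|A|)!}{(p+1)!}\,c(A)+\mathbb E\rho^+(\mathbf S)-\mathbb E\rho^-(\mathbf S).$$

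We compute the first term exactly.

The second term is a sum of $p+1$ integrals of the form in Lemma 5, one for each $a$, with $g_A(T)=\rho^+(A\cup T)$. These functions are non-increasing because $D^+(i)\subseteq P$.

In the third term, we replace $\mathbf S$ by its complement. This term is then also a sum of $p+1$ such integrals, with

$$g_A(T)=\rho^-\big((P\setminus A)\cup(R\setminus T)\big).$$

Enlarging $T$ removes players of $R$ from the argument, which cannot decrease $\rho$. So these functions are non-increasing as well.

Estimate each of the $2(p+1)$ integrals with relative error $\varepsilon/16$ and failure probability $1/(16(p+1))$. The integrals sum to $\mathbb E|\rho(\mathbf S)|$. By (6), the total error is at most $\varepsilon\Delta_i(P)$ with probability at least $3/4$. Each evaluation of a function $g_A$ takes two value queries, so Lemma 5 gives the query bound.

Finally, if $D(i)\subseteq P$, then $\rho$ vanishes identically. Every call to Lemma 5 returns 0 after $\binom pa$ evaluations, and the answer is exact. ∎

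Taking the median of $O(\log(n/\delta))$ runs for each player, we obtain the following.

**Corollary 1.** *Given oracle access to a monotone game of supermodular degree $p$ and its supermodular dependency graph, all Shapley values can be approximated within a factor $1\pm\varepsilon$, with probability at least $1-\delta$, in time $\gamma^{p+o(p)}\mathrm{poly}(n,1/\varepsilon)\log(1/\delta)$.*

Replacing $v$ by $-v$ leaves $\Delta_i(P)$ unchanged. Hence Theorem 1 also holds when $P$ instead contains every player who can *decrease* $i$'s marginal contribution. This extends the scheme of Liben-Nowell et al. (2012), which corresponds to $P=\emptyset$, to monotone games in which each player violates convexity with at most $p$ known players.

## 5 Query Lower Bounds

Our hard instances prescribe the marginal contributions of one player $i$. Given $g:2^{N\setminus\{i\}}\to\{0,1\}$, define a game $v_g$ by

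$$v_g(S)=|S|(2n-|S|),\qquad v_g(S\cup\{i\})=v_g(S)+g(S)\qquad\text{for }S\subseteq N\setminus\{i\}.$$

Then $\phi_i=\mathbb E\,g(\mathbf S)$, and each query to $v_g$ reveals at most one value of $g$.

**Lemma 6.** *The game $v_g$ is monotone. The edges of its supermodular dependency graph are exactly the pairs $\{i,j\}$ such that $g(S\cup\{j\})>g(S)$ for some $S\subseteq N\setminus\{i,j\}$.*

*Proof.* On $\{0,\dots,n-1\}$, the function $s(2n-s)$ has first differences at least 3 and second differences equal to $-2$. The first differences of $g$ are at least $-1$, and its second differences are at most 2. So players other than $i$ have positive marginal contributions, and no two of them are adjacent. The remaining claims follow from $v_g(i|S)=g(S)$. ∎

We also need a standard indistinguishability argument.

**Lemma 7.** *Let $g_0$ be fixed and let $\mathbf g$ be random, with $\Pr[\mathbf g(S)\ne g_0(S)]\le\kappa$ for every $S$. Suppose that, for every outcome of $\mathbf g$, no answer is correct for both $v_{g_0}$ and $v_{\mathbf g}$. Consider an algorithm that receives the same explicit input on all these games and is correct on each with probability at least $3/4$. It makes at least $1/(2\kappa)$ queries in the worst case.*

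*Proof.* Run an algorithm that makes at most $Q$ queries on $v_{g_0}$ and on $v_{\mathbf g}$, with the same coins. The runs coincide unless a query of the first run reaches a set where $\mathbf g\ne g_0$. This has probability at most $Q\kappa$. On the other hand, both answers are correct, and hence different, with probability at least $1/2$. ∎

We now show that the base in Theorem 1 is the right one.

**Theorem 2.** *For every sufficiently large $p$, there is a family of monotone games with $n=p^3+p+1$ players and a common supermodular dependency graph of maximum degree $p$, for which the following holds. Every randomized algorithm that approximates $\phi_i$ within a factor 2 with probability at least $3/4$ on this family makes $\Omega(\gamma^p/p^2)$ queries.*

*Proof.* Let $\alpha^*$ maximize $\psi(H(\alpha),\alpha)$. The values at $0$ and $1$ are below $\ln2$, so $0<\alpha^*<1$. Let $N=\{i\}\cup P\cup R$ with $|P|=p$ and $|R|=p^3$. Put

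$$a=\lfloor\alpha^*p\rfloor,\qquad k=a+1,\qquad K=\binom pa,\qquad\ell=p^2+p+1,$$

$$y=\frac ke\,(5kK)^{-1/k},\qquad z=\Big\lfloor\frac{yp^3}{\ell}\Big\rfloor-a .$$

Since $k=\Theta(p)$ and $K\le2^p$, we have $y=\Theta(p)$. It follows that $1\le z\le p^3$ for large $p$, and that $z/p\ge y-O(1)$.

*The games.* Let $g_0(S)=1$ exactly when $|S\cap P|=a$ and $|S\cap R|<z$. Choose $A\subseteq P$ of size $a$ and $B\subseteq R$ of size $p^2$, uniformly and independently. Let $\mathbf g(S)=1$ exactly when $g_0(S)=1$ or $S\cap(P\cup B)=A$.

Adding a player of $R$ never increases these functions. Adding any $j\in P$ to a set of $a-1$ other players of $P$ increases all of them. By Lemma 6, the graph of every resulting game consists of the $p$ edges between $i$ and $P$.

*The gap.* If $g_0(\mathbf S)=1$, then $|\mathbf S|<a+z$ and $\mathbf S$ contains one of the $K$ subsets of $P$ of size $a$. Given $|\mathbf S|=s$, a fixed such subset is contained in $\mathbf S$ with probability at most $(s/(n-1))^a$. Since $|\mathbf S|$ is uniform,

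$$\mathbb E\,g_0(\mathbf S)\le K\Big(\frac{a+z}{p^3}\Big)^k\le K\Big(\frac y\ell\Big)^k=\frac{(k/e)^k}{5k\,\ell^k}.$$

For every choice of $A$ and $B$, equation (1) and the bound $k!\ge(k/e)^k$ give

$$\mathbb E_{\mathbf S}\,\mathbf g(\mathbf S)\ge\frac{a!\,(\ell-k)!}{\ell!}\ge\frac{a!}{\ell^k}\ge\frac{(k/e)^k}{k\,\ell^k}.$$

The two Shapley values differ by a factor of at least 5, so they have no common factor-2 approximation.

*Indistinguishability.* A fixed set $S$ satisfies $\mathbf g(S)\ne g_0(S)$ only if $S\cap P=A$, $|S\cap R|\ge z$ and $S\cap B=\emptyset$. This has probability at most

$$\frac1K\Big(1-\frac z{p^3}\Big)^{p^2}\le\frac{e^{-z/p}}K=O\Big(\frac1{Ke^y}\Big).$$

By Lemma 7, $\Omega(Ke^y)$ queries are needed. Finally, (2) and the properties of $\psi$ give

$$\ln(5kK)+y=\psi(\ln(5kK),k)\ge\psi(\ln K,a)\ge p\,\psi(H(a/p),a/p)-\ln(p+1).$$

The function $\psi(H(\alpha),\alpha)$ is smooth near $\alpha^*$, so the right-hand side is at least $p\ln\gamma-\ln(p+1)-O(1)$. Thus $Ke^y=\Omega(\gamma^p/p^2)$. ∎

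Since $n$ is polynomial in $p$, Theorem 2 rules out $c^p\,\mathrm{poly}(n)$ queries for every $c<\gamma$.

The remaining restrictions in Corollary 1 are justified by more routine arguments. Parts (ii) and (iii) below parallel the limitations that Liben-Nowell et al. (2012) found for convex games.

**Theorem 3.** *Consider monotone games, and require randomized algorithms to succeed with probability at least $3/4$.*

*(i) If only an upper bound $p\le n-1$ on the supermodular degree is given, approximating $\phi_i$ within a factor 2 needs at least $\frac12\binom{n-1}p$ queries.*

*Moreover, each of the following tasks needs $2^{\Omega(n)}$ queries on games with supermodular degree 0 and $n=10h+1$ players:*

*(ii) computing $\phi_i$ exactly;*

*(iii) approximating $\phi_i$ within a factor 2 deterministically;*

*(iv) approximating the Banzhaf value of $i$ within a factor 2.*

*Proof.* For (i), let $g_0=0$, and let $\mathbf g$ equal 1 on a single uniformly random set of size $p$. By Lemma 6, all these games have supermodular degree at most $p$. We have $\phi_i=0$ for $g_0$ and $\phi_i>0$ for $\mathbf g$, so Lemma 7 applies with $\kappa=1/\binom{n-1}p$.

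All functions used below are non-increasing, so their games have supermodular degree 0. Let $B$ be a uniformly random subset of $N\setminus\{i\}$ of size $5h$.

For (ii), let $g_0$ be the indicator of $|S|<5h$, and let $\mathbf g$ additionally equal 1 at $B$. The Shapley values differ, and Lemma 7 applies with $\kappa=1/\binom{10h}{5h}$.

For (iii), answer the algorithm's $Q$ queries according to the indicator of $|S|\le5h$. Let $g_1$ equal 1 exactly on the subsets of queried sets of size at most $5h$. Let $g_2$ equal 0 exactly on the supersets of queried sets of size more than $5h$. Both functions agree with all answers. Conditioning on $t\ge0.1$ and on $t\le0.9$, respectively, gives

$$\mathbb E\,g_1(\mathbf S)\le0.1+Q\cdot0.9^{5h},\qquad\mathbb E\,g_2(\mathbf S)\ge0.9-Q\cdot0.9^{5h}.$$

If $Q\cdot0.9^{5h}\le0.05$, these values have no common factor-2 approximation.

For (iv), let $g_0$ be the indicator of $|S|\le h$, and let $\mathbf g$ additionally equal 1 on all subsets of $B$. Then $g_0$ equals 1 on at most $e^{10hH(1/10)}<26^h$ sets, while $\mathbf g$ equals 1 on at least $32^h$ sets. For large $h$, Lemma 7 applies with $\kappa=2^{-h}$. ∎

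## 6 Conclusions

We have extended the FPT algorithm for the Shapley value from the dependency degree to the supermodular degree, at the unavoidable price of randomized approximation. For monotone games with a known supermodular dependency graph, the optimal base of the exponential query cost is $\gamma\approx2.11$.

We have not optimized the polynomial dependence on $\log n$ and $1/\varepsilon$, and we do not know whether the factor $2^{O(\sqrt p\log p)}$ can be made polynomial. Our lower bounds use games that are not simple, so it is also open whether simple games admit a smaller base.
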